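\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\bd}{bd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}

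\title{Universality of the R\'enyi Entropy Region:\\ Sections and Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which values the R\'enyi entropies of a fixed order $\alpha\in(1,\infty)$ can take on the marginals of $n$ random variables, the alphabets being finite but of unrestricted size. Each entropy is recorded by its power sum, which for $\alpha=2$ is the index of coincidence, and the \emph{region} is the closure of the set of attainable vectors.
We prove three results.
First, the region is universal: for every $d$ there is an $n$, independent of $\alpha$, such that every compact subset of $\R^d$ is an exact affine section of it. The same holds for quantum states. A Cantor set already occurs with $12$ random variables, so that no finite system of inequalities built from polynomials, exponentials and logarithms describes the region for $n\ge12$.
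Second, for $\alpha=2$ and $n$ large in terms of $d$, the rational sections in dimension $d$ are exactly the effectively closed compact sets.
Third, for $\alpha=2$ and a fixed large number of random variables, membership in the region is undecidable, so is the validity of polynomial inequalities of a fixed large degree, and a maximum entropy under rational affine constraints can be an uncomputable number.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} R\'enyi entropy $\cdot$ Index of coincidence $\cdot$ Entropy region $\cdot$ Marginals $\cdot$ Universality $\cdot$ Undecidability

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 94A17 $\cdot$ 81P45 $\cdot$ 03D35

\section{Introduction}\label{sec:intro}

Let $X=(X_1,\dots,X_n)$ be a random vector with finite alphabets, and write $X_S=(X_i)_{i\in S}$ for $S\subseteq\{1,\dots,n\}$. Throughout, $\alpha>1$ is a real number. The power sum and the R\'enyi entropy of the marginal $X_S$ are
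\[
IC_\alpha(X_S)=\sum_x\mathbb{P}(X_S=x)^\alpha,
\qquad
H_\alpha(X_S)=\frac{1}{1-\alpha}\log IC_\alpha(X_S).
\]
Thus $IC_2$ is the index of coincidence, and $IC_\alpha$ is an affine function of the Tsallis entropy. The classical and quantum \emph{regions} are the compact subsets of $[0,1]^{2^n}$ given by
\[
\Gamma_n^\alpha=\overline{\bigl\{(IC_\alpha(X_S))_S\bigr\}},
\qquad
\Sigma_n^\alpha=\overline{\bigl\{(\tr\rho_S^\alpha)_S\bigr\}}.
\]
Here $\rho$ ranges over density matrices on tensor products of $n$ finite-dimensional spaces, and $\rho_S$ is the reduced state. No bound is placed on alphabets or dimensions. The coordinate $S=\emptyset$ equals $1$.

\begin{problem}[R\'enyi entropy region]\label{pb:region}
Describe $\Gamma_n^\alpha$ and $\Sigma_n^\alpha$.
\end{problem}

Our starting point is the work of Bertrand~\cite{Ber}, who maximizes $H_2(X_1,X_2)$ under prescribed marginals and asks for an extension beyond two marginals. On alphabets of sizes $p$ and $q$, the additive solution of his relaxed problem gives
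\[
IC_2(X_1,X_2)\ \ge\ \frac{IC_2(X_1)}{q}+\frac{IC_2(X_2)}{p}-\frac1{pq}.
\]
This replaces subadditivity, which R\'enyi entropy lacks, and it involves the marginals only through their entropies. Problem~\ref{pb:region} asks for all the relations between such entropies that hold on every alphabet, for any number of overlapping marginals. We show that for large $n$ these relations are as complicated as a compact set can be.

\begin{definition}[Sections]\label{def:section}
A set $K\subseteq\R^d$ is a \emph{section} of $\cR\subseteq\R^{2^n}$ if $K=\phi^{-1}(\cR)$ for an injective affine map $\phi:\R^d\to\R^{2^n}$. The section is \emph{rational} if $\phi$ has rational coefficients. A set is \emph{effectively closed} if a program can list rational open boxes whose union is its complement.
\end{definition}

\paragraph{Relation to the literature on entropy regions.}
Problem~\ref{pb:region} was raised by Linden, Mosonyi and Winter~\cite{LMW}. For orders in $(0,1)$ they proved that the quantum entropy vectors are dense in the non-negative orthant. For $\alpha>1$ they proved that the only homogeneous entropy inequalities are non-negativity and, classically, monotonicity. They left the description of the region open, observing that it is further constrained by Audenaert's inequality~\cite{Aud}
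\begin{equation}\label{eq:aud}
\|\rho_Y\|_\alpha+\|\rho_Z\|_\alpha\le1+\|\rho_{YZ}\|_\alpha .
\end{equation}
For $\alpha=2$ one has Rains' shadow inequalities~\cite{Rai}, a sharp two-party bound in given dimensions~\cite{MKESH}, and a recent description for three quantum systems~\cite{Three}.

For Shannon entropy the closed region is a convex cone. Membership in it is undecidable~\cite{Yas}, as are conditional information inequalities~\cite{Li}, and it is not semialgebraic (see~\cite{RS}). The result closest in spirit to ours is the universality theorem of~\cite{Univ} for linear images of this cone. Those images are convex and involve a projection. Our sections are arbitrary compact sets, and all $2^n$ coordinates are prescribed. Undecidability is also known for inequalities that mix power sums of \emph{several} orders~\cite{ABDR,DS}, whereas we have a single order at our disposal.

Two ideas are borrowed. The encoding of computations by linear equations with non-negative integer coefficients in several indeterminates goes back to Narendran~\cite{Nar}. Our study of near-equality in~\eqref{eq:aud} uses the dual operators of~\cite{Aud}; exact equality was characterized in~\cite[Proposition~9]{LMW}.

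\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Universality.} For every $d$ there is $n_d$ such that, for all $n\ge n_d$ and $\alpha>1$, every compact subset of $\R^d$ is a section of $\Gamma_n^\alpha$ and of $\Sigma_n^\alpha$ (Theorem~\ref{th:universal}). A Cantor set occurs with $12$ random variables or $32$ quantum parties (Theorem~\ref{th:cantor}).
\item \textbf{Classification of rational sections.} For $\alpha=2$ and $n\ge n_d$, a subset of $\R^d$ is a rational section of either region if and only if it is compact and effectively closed (Theorem~\ref{th:rational}).
\item \textbf{Undecidability for the index of coincidence.} The convex hull of $\Gamma_n^2$ is a simplex. Nevertheless, for a fixed large $n$, membership in $\Gamma_n^2$ and polynomial inequalities of a fixed large degree are undecidable. Moreover, the maximum of an entropy $H_2(X_S)$ over a rational section can be uncomputable (Theorem~\ref{th:undecidable}).
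\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:systems} shows that affine conditions on power sums can enforce linear equations between multisets. Section~\ref{sec:cantor} applies this to a single equation. Section~\ref{sec:general} encodes arbitrary computations and proves universality. Section~\ref{sec:two} turns to computability at order $2$. The longer proofs are in the appendices.

\section{Spectral Systems: Realization by Entropies}\label{sec:systems}

We treat both regions together and write $\cR_n$ for either $\Gamma_n^\alpha$ or $\Sigma_n^\alpha$. A probability law is identified with a diagonal density matrix, and a random variable is also called a \emph{party}. For a positive semidefinite $\sigma$ we put $P(\sigma)=\tr\sigma^\alpha$. Distances in $\R^{2^n}$ are Euclidean.

\begin{remark}[Adding parties]\label{rem:pad}
The map $z\mapsto(z_{S\setminus\{n+1\}})_S$ exhibits $\cR_n$ as a rational section of $\cR_{n+1}$: one inclusion adds a constant party, the other forgets the last party. Sections of $\cR_n$ therefore persist for all larger $n$.
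\end{remark}

\subsection{Definition of Spectral Systems}

A \emph{spectrum} $u$ is a finite or countable multiset of positive numbers whose sum $|u|$, called its mass, is finite. We put $P(u)=\sum_{\lambda\in u}\lambda^\alpha$. We write $u\oplus v$ for the union with multiplicities added, $k*u$ for the union of $k$ copies of $u$, $cu$ for the dilation by $c>0$, and $u\le v$ for inclusion. The distance $\delta(u,v)$ is the supremum distance between the two lists, sorted decreasingly and completed by zeros.

\begin{lemma}\label{lem:delta}
\begin{enumerate}
\item[(i)] $\delta(cu,cv)=c\,\delta(u,v)$ and $\delta(\bigoplus_ju_j,\bigoplus_jv_j)\le\sup_j\delta(u_j,v_j)$.
\item[(ii)] If $\delta(u\oplus\bar u,H)\le\eta$, there is $u^*\le H$ with $\delta(u,u^*)\le\eta$.
\item[(iii)] $|P(u)-P(v)|\le C\,\delta(u,v)^{\gamma}$, where $\gamma=\min(1,\alpha-1)$ and $C$ depends only on $\alpha$ and on a bound for the two masses.
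\end{enumerate}
\end{lemma}

\begin{proof}
We have $\delta(u,v)\le\eta$ if and only if, for every $t>0$, each spectrum has at least as many elements above $t$ as the other has above $t+\eta$. These counts add under unions, which gives (i). For (ii), pair the sorted lists of $u\oplus\bar u$ and $H$, and let $u^*$ consist of the partners of the elements of $u$. For (iii), sum $|x^\alpha-y^\alpha|\le\alpha\max(x,y)^{\alpha-\gamma}|x-y|^\gamma$ along the sorted lists and use $\alpha-\gamma\ge1$.
\end{proof}

\begin{definition}[Spectral system]
A \emph{system} in unknown spectra $u_1,\dots,u_k$ consists of the normalization $u_1=\{1\}$ and finitely many equations
\[
\bigoplus_{a\in L}c_au_{i(a)}=\bigoplus_{a\in R}c_au_{i(a)},\qquad c_a>0,
\]
with non-empty sides. Each summand is a \emph{term}, and every unknown occurs in some term. In an \emph{$\eta$-solution}, the two sides of the normalization and of each equation are at distance at most $\eta$. A vector $y\in\R^k$ is \emph{balanced} if $y_1=1$ and, for each equation,
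\[
\sum_{a\in L}c_a^\alpha y_{i(a)}=\sum_{a\in R}c_a^\alpha y_{i(a)}.
\]
The \emph{profile} $(P(u_i))_i$ of a solution is balanced.
\end{definition}

\begin{proposition}[Realization]\label{prop:real}
Fix $\Theta>0$ and a system with $n_e$ equations and $n_t$ terms. Put $r=n_t+2n_e+3$, and let $n=r+2$ in the classical case and $n=3r+2$ in the quantum case. There are an affine map $\Phi$ from balanced vectors to $\R^{2^n}$ and constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $y$ is the profile of a solution in which each side of each equation has mass at most $\Theta$, then $\Phi(y)\in\cR_n$, and all its coordinates are at least $n^{-\alpha}$.
\item[(b)] If $y$ is balanced, $0<\eps\le1$ and $\dist(\Phi(y),\cR_n)\le\eps$, there is a $C\eps^c$-solution with $|u_i|\le C$ and $|P(u_i)-y_i|\le C\eps^c$ for all $i$.
\item[(c)] For each $i$, some coordinate of $\Phi(y)$ is a strictly increasing function of $y_i$ alone. If $\alpha=2$ and $\Theta$ and the $c_a$ are rational, then $\Phi$ has rational coefficients.
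\end{enumerate}
\end{proposition}

We now construct $\Phi$ and prove (a) and (c). Part (b) is proved in Appendix~\ref{app:sound}.

\subsection{Construction of the Map $\Phi$}\label{ssec:construction}

\paragraph{Normal form.}
Replace each equation $L=R$ by the two equations $w=\Theta^{-1}L$ and $w=\Theta^{-1}R$, with a new unknown $w$. Add one more equation $w_0=u_1$. Solutions and balanced vectors extend uniquely to the new system, and an $\eta$-solution of the new system gives a $\max(1,2\Theta)\eta$-solution of the old one. From now on we work with the new system.

Each equation $e$ has a single left term $\hd(e)$, its \emph{head}, and a set $\bd(e)$ of right terms, its \emph{body}. The unknown of a head occurs in no body. In the solutions considered in (a), every term has mass at most $1$. There are $r-1$ terms, which we number $2,\dots,r$.

\paragraph{Parties and types.}
The \emph{types} are $0,1,\dots,r$. Each has weight $m=1/(r+1)$, and types $0$ and $1$ are called \emph{anchors}. There are two parties $A$ and $B$. In addition, each type $a\ge1$ has \emph{flags}: one party $Z_a$ in the classical case, and three parties $Z_a,Z_a',Z_a''$ in the quantum case.

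For a set $F$ of types, let $\nu=|F\cap\{0,1\}|$ and $F'=F\setminus\{0,1\}$. Define $\Lambda_\emptyset(F)=(m|F|)^\alpha$ and
\begin{align*}
\Lambda_B(F)&=m^\alpha\Bigl[\nu^\alpha+\sum_i\Bigl(\sum_{a\in F',\,i(a)=i}c_a\Bigr)^\alpha y_i\Bigr],\\
\Lambda_A(F)&=m^\alpha\Bigl[\nu^\alpha+\sum_e\sum_{a\in\bd(e)}\bigl(\mathbf 1_{a\in F}+\mathbf 1_{\hd(e)\in F}\bigr)^\alpha c_a^\alpha y_{i(a)}\Bigr],\\
\Lambda_{AB}(F)&=
\begin{cases}
m^\alpha\bigl[\nu^\alpha+\sum_{a\in F'}c_a^\alpha y_{i(a)}\bigr]&\text{(classical case)},\\[2pt]
m^\alpha\bigl[\nu^\alpha+|F'|\bigr]&\text{(quantum case)}.
\end{cases}
\end{align*}
Given a set $S$ of parties, put $W=S\cap\{A,B\}$. Let $F(S)$ be the set of types with no flag in $S$; it contains $0$. Let $I(S)$ be the set of types whose flags in $S$ are exactly $Z_a$ and $Z_a'$; it is empty in the classical case. We set
\begin{equation}\label{eq:Phi}
\Phi(y)_S=\Lambda_W(F(S))+\sum_{a\in I(S)}\Lambda_W(\{a\}).
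\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:real}(a) and (c)]
For a term $a$, the coordinate $S=\{B\}\cup\{Z_b:b\ne a\}$ equals $m^\alpha(1+c_a^\alpha y_{i(a)})$. Rationality is visible in the formulas, so (c) holds.

For (a), we turn each term into a coupling of $A$ and $B$. The alphabet of $B$ contains one symbol for each element of each $u_i$, counted with multiplicity. The alphabet of $A$ contains, for each equation, a separate copy of the multiset common to its two sides. Both alphabets also contain a symbol $\star$ and $N$ filler symbols per term.

Let $a$ be a term and $\lambda$ an element of $u_{i(a)}$. The equation containing $a$ identifies $c_a\lambda$ with a symbol $x_a(\lambda)$ of $A$. Let $\pi_a$ put mass $c_a\lambda$ on $(x_a(\lambda),\lambda)$, and spread the remaining mass evenly on $N$ disjoint pairs of fillers of $a$. Let $\pi_0=\pi_1$ be the point mass at $(\star,\star)$. Each $\pi_a$ is supported on a partial bijection. In the quantum case we replace it by the pure state $\sum_{x,x'}\sqrt{\pi_a(x,x')}\,|x,x'\rangle$, which has the same marginals on $A$ and on $B$.

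Two terms share a symbol of $A$ only if one is the head and the other lies in the body of the same equation. They then have different unknowns, and share no symbol of $B$. Hence $\pi_2,\dots,\pi_r$ have orthogonal supports. Writing $\pi_a^W$ for the marginal on $W$, we get for all $F$ and $W$
\[
P\Bigl(m\sum_{a\in F}\pi_a^W\Bigr)\longrightarrow\Lambda_W(F)\qquad(N\to\infty).
\]

Now draw a type $a$ uniformly and prepare $AB$ in the state $\pi_a$. Flags have alphabet $\{0,\dots,N\}$, and those of the other types are set to $0$. If $a\ge1$, the flags of $a$ are prepared independently of $AB$ on the symbols $1,\dots,N$. Classically, $Z_a$ is uniform. In the quantum case $Z_aZ_a'$ is maximally entangled, and $Z_a''$ is uniform and independent of it.

The marginal on $S$ is then an orthogonal sum of blocks: one for all the types of $F(S)$ together, and one for each other type. The block of $a\in I(S)$ is the product of a pure state and $m\pi_a^W$. Each remaining block has a tensor factor with eigenvalues at most $1/N$, so its power sum tends to $0$. The vector of power sums therefore tends to~\eqref{eq:Phi}.

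Countable alphabets can be truncated, since $P$ is continuous for the trace norm. Finally, $0\in F(S)$ gives $\Phi(y)_S\ge m^\alpha\ge n^{-\alpha}$.
\end{proof}

\section{A Cantor Section as a First Case}\label{sec:cantor}

One equation already rules out any finite description by elementary functions.

\begin{theorem}\label{th:cantor}
For every $\alpha>1$, the Cantor set $K_\alpha=\{\sum_{j\in J}2^{-j\alpha}:J\subseteq\{1,2,\dots\}\}$ is a section of $\Gamma_n^\alpha$ for $n\ge12$, and of $\Sigma_n^\alpha$ for $n\ge32$. For these $n$, neither the region nor the set of entropy vectors is definable by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:real}, with $\Theta=1$, to
\[
v\oplus\bar v=\tfrac12u_1\oplus\tfrac12v\oplus\tfrac12\bar v .
\]
Here $n_t=5$, $n_e=1$ and $r=10$. The balanced vectors are $y(s)=(1,s,(2^\alpha-1)^{-1}-s)$ for $s\in\R$. Every splitting of $H=\{2^{-j}:j\ge1\}$ into $v$ and $\bar v$ is a solution, so $\Phi(y(s))\in\cR_n$ when $s\in K_\alpha$.

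Conversely, suppose $\Phi(y(s))\in\cR_n$. By (b) there are $\eta$-solutions of bounded mass with $\eta\to0$ and $P(v)\to s$. Since $H=\{\frac12\}\oplus\frac12H$, the distance $\Delta=\delta(v\oplus\bar v,H)$ satisfies $\Delta\le\eta+\frac12\max(\eta,\Delta)$. Thus $\Delta\le2\eta$. By Lemma~\ref{lem:delta}(ii) and (iii), $s$ is a limit of numbers $P(v^*)$ with $v^*\le H$, so $s\in K_\alpha$. Larger $n$ are covered by Remark~\ref{rem:pad}.

As $2^{-\alpha}<\frac12$, the set $K_\alpha$ is infinite and contains no interval. By Wilkie's theorem~\cite{Wil}, every subset of $\R$ definable as in the statement is a finite union of points and intervals. Passing from entropies to power sums, taking the closure and taking a section all preserve definability, which proves the last assertion.
\end{proof}

\section{Sections in the General Case}\label{sec:general}

In Section~\ref{sec:cantor}, a power sum determines an infinite sequence of digits. We now let a cellular automaton inspect such digits.

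\subsection{Verifiers}

Let $D=\{0,1,2,3\}^d$. An \emph{input} is a sequence $\omega=(\omega_j)_{j\ge1}$ in $D$. Its $d$ coordinate sequences are its \emph{tracks}, and its value is $\val(\omega)=\sum_j\omega_j4^{-j}\in[0,1]^d$.

\begin{definition}[Verifier]
A \emph{verifier} consists of a finite set $\cQ\supset D$, a wall symbol $\#\in\cQ\setminus D$, and a partial map $f:\cQ^3\to\cQ\setminus(D\cup\{\#\})$. Its run on $\omega$ is given, for $j\ge1$ and $t\ge0$, by
\[
q(0,t)=\#,\qquad q(j,0)=\omega_j,\qquad q(j,t+1)=f\bigl(q(j-1,t),q(j,t),q(j+1,t)\bigr).
\]
The input \emph{survives to $T$} if $q(j,t)$ is defined whenever $j+t\le T$; this depends only on $\omega_1,\dots,\omega_T$. It is \emph{accepted} if it survives to every $T$. We write $K_f$ for the set of values of accepted inputs.
\end{definition}

A Turing machine reading $\omega$ on a one-sided tape is simulated by a verifier in the standard way. The first step copies the digits and creates the head next to the wall, and $f$ is left undefined where the machine halts. The accepted inputs are those on which the machine runs forever.

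\begin{proposition}[Simulation]\label{prop:sim}
For every verifier there is an integer $n$ with the following property. For each $\alpha>1$ and each of the two regions, there are an injective affine map $\phi:\R^d\to\R^{2^n}$ and an integer $\kappa\ge1$ such that:
\begin{enumerate}
\item[(a)] $\phi^{-1}(\cR_n)=K_f$, and all coordinates on $\phi(K_f)$ are at least $n^{-\alpha}$;
\item[(b)] if $T\ge1$ is an integer and $\dist(\phi(s),\cR_n)\le4^{-\kappa T}$, then some input $\omega$ survives to $T$ and satisfies $|s-\val(\omega)|_\infty\le2\cdot4^{-T}$;
\item[(c)] for each $i$, some coordinate of $\phi(s)$ is a strictly increasing function of $s_i$ alone, and $\phi$ has rational coefficients if $\alpha=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

\begin{remark}
The cell $(j,t)$ is represented by the number $(2^j3^t)^{-2/\alpha}$, so that shifts in space and time become dilations. This alone would only give a projection of a section, because the power sums of the auxiliary unknowns depend on the run. The proof makes them constant by adding numbers $(5\cdot2^j3^t)^{-2/\alpha}$, which the automaton never reads.
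\end{remark}

\subsection{Every Compact Set Is a Section}

\begin{theorem}[Universality]\label{th:universal}
For every $d\ge1$ there is $n_d$ such that, for all $n\ge n_d$ and all $\alpha>1$, every compact set $K\subset\R^d$ is a section of $\Gamma_n^\alpha$ and a section of $\Sigma_n^\alpha$. The sections can be chosen so that all entropies on them are at most $\frac{\alpha}{\alpha-1}\log n_d$. If $\alpha=2$ and $K$ is effectively closed, they can also be chosen rational.
\end{theorem}

\begin{proof}
After a rational affine change of variables, $K\subseteq[0,1]^d$. Fix computable enumerations of the rational open boxes $O_1,O_2,\dots$ of $\R^d$ and of all programs $e=1,2,\dots$. We use one machine for all $K$, with $d+2$ input tracks.

Call $j$ \emph{selected} if digit $j$ of track $d+1$ equals $1$, or if $j$ is printed by a program $e$ such that digit $e$ of track $d+2$ equals $1$. The machine searches in parallel for the following two events, and halts when it finds one:
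\begin{itemize}
\item a digit $2$ or $3$ on one of the last two tracks;
\item a selected $j$ and a $T$ such that $O_j$ contains the closed cube of side $4^{-T}$ determined by the first $T$ digits of the first $d$ tracks.
\end{itemize}
Since the boxes are open, the second event occurs exactly when the value of the first $d$ tracks lies in a selected box. Let $f$ be the corresponding verifier. Proposition~\ref{prop:sim} provides an integer $n_d$ and a map $\phi$ on $\R^{d+2}$.

Distinct sequences of zeros and ones have distinct values in base $4$. Hence, for $\tau=\sum_{j\in J}4^{-j}$,
\[
(s,\tau,0)\in K_f\iff s\in[0,1]^d\setminus\bigcup_{j\in J}O_j .
\]
Taking $J=\{j:O_j\cap K=\emptyset\}$, the map $s\mapsto\phi(s,\tau,0)$ exhibits $K$ as a section. If a program $e$ prints the indices of boxes whose union is $\R^d\setminus K$, the map $s\mapsto\phi(s,0,4^{-e})$ does so too, and it is rational for $\alpha=2$. The entropy bound comes from Proposition~\ref{prop:sim}(a), and larger $n$ from Remark~\ref{rem:pad}.
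\end{proof}

\section{What Can Be Computed at Order Two?}\label{sec:two}

In this section $\alpha=2$. We first show that the last assertion of Theorem~\ref{th:universal} is optimal. Let $\cR_{n,k}\subseteq\cR_n$ be the set of vectors attained when all alphabets, or all dimensions, have size $k$.

\begin{proposition}\label{prop:approx}
There are rational numbers $\eps_{n,k}$, computable from $n$ and $k$ and tending to $0$ as $k\to\infty$, such that every point of $\cR_n$ is within $\eps_{n,k}$ of $\cR_{n,k}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\begin{theorem}[Rational sections]\label{th:rational}
Let $n\ge n_d$. A subset of $\R^d$ is a rational section of $\Gamma_n^2$ if and only if it is compact and effectively closed. The same holds for $\Sigma_n^2$.
\end{theorem}

\begin{proof}
One direction is in Theorem~\ref{th:universal}. Conversely, let $K=\phi^{-1}(\cR_n)$ with $\phi$ rational and injective; then $K$ is compact. List the rational open boxes $O$ such that $\dist(\phi(\overline O),\cR_{n,k})>\eps_{n,k}$ for some $k$. For given $O$ and $k$ this is a first-order sentence over the real field, hence decidable by Tarski's theorem. By Proposition~\ref{prop:approx} the listed boxes avoid $K$. They cover its complement because $\cR_{n,k}\subseteq\cR_n$ and $\eps_{n,k}\to0$.
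\end{proof}

\begin{remark}[Linear inequalities]
Let $X'$ be an independent copy of $X$, and let $q_U$ be the probability that $\{i:X_i=X_i'\}=U$. Then $IC_2(X_S)=\sum_{U\supseteq S}q_U$. Any $q_U$ can be made close to $1$, by taking $X_i$ constant for $i\in U$ and uniform on a large alphabet otherwise. Hence the convex hull of $\Gamma_n^2$ is a simplex, and linear inequalities are decided by checking $2^n$ vertices. They detect nothing of the following theorem.
\end{remark}

\begin{theorem}[Undecidability]\label{th:undecidable}
There are integers $n_0$ and $D_0$ such that the following hold for every $n\ge n_0$.
\begin{enumerate}
\item[(i)] No algorithm decides whether a given rational vector lies in $\Gamma_n^2$.
\item[(ii)] There are a rational affine line and a set $S$ such that, on the intersection of this line with $\Gamma_n^2$, the maximum of the entropy $-\log z_S$ is a finite uncomputable number.
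\item[(iii)] No algorithm decides, given an integer polynomial $\Psi$ of degree at most $D_0$, whether $\Psi\bigl((IC_2(X_S))_S\bigr)\ge0$ for all random variables $X_1,\dots,X_n$ with finite alphabets.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{th:universal} to the effectively closed set $\{0\}\cup\{4^{-e}:\text{program $e$ never halts}\}$.

(ii) The number $\Omega=\sum_{e\text{ halts}}4^{-e}$ is uncomputable, and is the limit of a computable non-decreasing sequence of rationals. Hence $[\Omega,1]$ is effectively closed. On the rational section built for it in Theorem~\ref{th:universal}, Proposition~\ref{prop:sim}(c) gives a coordinate $z_S=b+b's$ with $b,b'$ rational and $b'>0$. The maximum is $-\log(b+b'\Omega)$.

(iii) We use a verifier with two tracks that performs three tasks in parallel.
\begin{itemize}
\item Its first step is undefined at any cell whose second digit is $2$ or $3$.
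\item It simulates a machine that finds the position $e$ of the first $1$ on the second track, and then runs program $e$. If the program halts, the machine returns to cell $1$, leaves a permanent mark there and idles.
\item It shifts the first track one cell to the left at each step. The rule is undefined when cell $1$ holds a non-zero digit of this track and carries no mark.
\end{itemize}
Let $\phi$ and $\kappa$ be given by Proposition~\ref{prop:sim}. If program $e$ halts, then $(4^{-l},4^{-e})\in K_f$ for all large $l$.

Suppose that program $e$ never halts. We claim that for every integer $T\ge e+3$,
\begin{equation}\label{eq:gap}
\dist\bigl(\phi(s,4^{-e}),\Gamma_n^2\bigr)\le4^{-\kappa T}\quad\Longrightarrow\quad|s|\le6\cdot4^{-T}.
\end{equation}
Take $\omega$ from Proposition~\ref{prop:sim}(b). Its second track has only zeros and ones before position $T$. If that track first differed from the digits of $4^{-e}$ at a position $j\le e$, the two values would differ by at least $\frac23\,4^{-j}-4^{1-T}>2\cdot4^{-T}$. So the machine runs program $e$, and never leaves its mark. Digit $l$ of the first track reaches cell $1$ at time $l-1$, so survival forces it to vanish for $l\le T-1$. The first track thus has value at most $4^{1-T}$, which proves~\eqref{eq:gap}.

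Choose a rational affine form $\ell$ with $\ell(\phi(s,s'))=s$, and an integer $b\ge24$ that bounds $|\ell|$ on $[0,1]^{2^n}$. Put
\[
\Delta_e(z)=\bigl|z-\phi(\ell(z),4^{-e})\bigr|,
\qquad
\Psi_e(z)=(4^{e+3}b)^{2\kappa}\Delta_e(z)^2-\ell(z)^{2\kappa}.
\]
Then $\Psi_e$ is a rational polynomial of degree at most $2\kappa$, computable from $e$. If program $e$ halts, $\Psi_e$ is negative at $\phi(4^{-l},4^{-e})\in\Gamma_n^2$. By continuity it is negative for some random vector with finite alphabets.

If program $e$ never halts, let $z\in\Gamma_n^2$ and $\Delta=\Delta_e(z)$. When $\Delta>4^{-\kappa(e+3)}$, we have $\Psi_e(z)\ge0$ because $|\ell(z)|\le b$. When $\Delta=0$, \eqref{eq:gap} gives $\ell(z)=0$. Otherwise, let $T\ge e+3$ be the largest integer with $\Delta\le4^{-\kappa T}$. Then \eqref{eq:gap} gives $|\ell(z)|\le24\cdot4^{-(T+1)}\le24\Delta^{1/\kappa}$, and again $\Psi_e(z)\ge0$.

Thus $\Psi_e\ge0$ is valid exactly when program $e$ never halts. It remains to clear denominators. Additional variables do not affect validity.
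\end{proof}

\section{Conclusions}

For every order $\alpha\in(1,\infty)$, the R\'enyi entropy region of a fixed, sufficiently large number of parties has all compact subsets of $\R^d$ among its sections, in both the classical and the quantum case. This happens at bounded entropy, where the homogeneous inequalities classified in~\cite{LMW} give no information beyond non-negativity and monotonicity. At order $2$ the regions can be approximated to any accuracy, and this is the only restriction on their compact rational sections.

We have not estimated $n_d$, $n_0$ or $D_0$, and we do not know the least $n$ for which $\Gamma_n^2$ fails to be semialgebraic. Our section points are limits over growing alphabets. Which sets occur as sections before the closure is taken is left open.

\appendix

\section{Near-Equality in Norm Inequalities}\label{app:near}

We write $\|\cdot\|$ for the Schatten $\alpha$-norm. It lies between the operator norm and the trace norm $\|\cdot\|_1$, and $P(\sigma)=\|\sigma\|^\alpha$. The spectrum $\spec\sigma$ consists of the non-zero eigenvalues of $\sigma$. Weyl's inequality gives $\delta(\spec\sigma,\spec\sigma')\le\|\sigma-\sigma'\|$.

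In this appendix and the next, $x\approx x'$ means $|x-x'|\le C\eps^c$. The constants $C,c>0$ depend only on $\alpha$, the system, $\Theta$ and the constants in the hypotheses. They never depend on dimensions. Between operators, $\approx$ refers to the \emph{trace norm}; between spectra, it refers to $\delta$. Enlarging $C$, we may assume that $\eps$ is small. For positive operators of bounded trace, $P(\sigma)\approx P(\sigma')$ is equivalent to $\|\sigma\|\approx\|\sigma'\|$.

We use two standard facts. First, if $\sigma\ge0$, $\tr\sigma\le1$ and $M$ is self-adjoint, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\|M\sigma\|_1\le(\tr\sigma M^2)^{1/2}.
\end{equation}
For a projector $\Pi$, this yields the gentle measurement lemma~\cite{Win}:
\begin{equation}\label{eq:gentle}
\tr\sigma(1-\Pi)\approx0\quad\Longrightarrow\quad\sigma\approx\Pi\sigma\Pi .
\end{equation}
Second, with $\beta=\max(\alpha,\alpha/(\alpha-1))$, the Clarkson--McCarthy inequalities~\cite{McC,BCL} give
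\begin{equation}\label{eq:clarkson}
\Bigl\|\frac{M+M'}2\Bigr\|^\beta+\Bigl\|\frac{M-M'}2\Bigr\|^\beta\le\max(\|M\|,\|M'\|)^\beta .
\end{equation}

\begin{lemma}\label{lem:near}
Let $\mu,\nu\ge0$ have trace at most $1$.
\begin{enumerate}
\item[(i)] If $\|\mu\|\approx\tr\mu$, then $\mu\approx(\tr\mu)\psi$ for a rank-one projector $\psi$.
\item[(ii)] If $\mu$ is a classical measure on $AB$ and $P(\mu)\approx P(\mu^A)$, then $\spec\mu\approx\spec\mu^A$.
\item[(iii)] If $\|\mu\|/b\approx\|\nu\|/b'\approx\|\mu+\nu\|/(b+b')$ for constants $b,b'>0$, then $\|\mu/b-\nu/b'\|\approx0$.
\item[(iv)] If $P(\mu+\nu)\approx P(\mu)+P(\nu)$, then $\spec(\mu+\nu)\approx\spec\mu\oplus\spec\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
A spectrum $u$ with mass $t$ and largest element $\lambda$ has $P(u)\le\lambda^{\alpha-1}t$. Hence
\[
t^\alpha-P(u)\ge t^\alpha\bigl(1-(\lambda/t)^{\alpha-1}\bigr)\ge\min(1,\alpha-1)\,(t-\lambda)^\alpha .
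\]
This proves (i). For (ii), apply it to each row of $\mu$. The left sides add up to $P(\mu^A)-P(\mu)$, so $t-\lambda\approx0$ uniformly over the rows. Each row is within $t-\lambda$ of the spectrum $\{t\}$, and Lemma~\ref{lem:delta}(i) concludes.

For (iii), put $M=\mu/b$, $M'=\nu/b'$ and $\theta=b/(b+b')$, and assume $\theta\le\frac12$ by symmetry. Then
\[
\frac{\mu+\nu}{b+b'}=2\theta\,\frac{M+M'}2+(1-2\theta)M'.
\]
The triangle inequality gives $\|(M+M')/2\|\approx\|M\|\approx\|M'\|$, and \eqref{eq:clarkson} applies.

For (iv), consider
\[
M_\pm=\begin{pmatrix}\mu&\pm\mu^{1/2}\nu^{1/2}\\ \pm\nu^{1/2}\mu^{1/2}&\nu\end{pmatrix}=K_\pm^*K_\pm,
\qquad K_\pm=\begin{pmatrix}\mu^{1/2}&\pm\nu^{1/2}\end{pmatrix}.
\]
Both have the spectrum of $K_\pm K_\pm^*=\mu+\nu$, and their average has spectrum $\spec\mu\oplus\spec\nu$. The hypothesis and \eqref{eq:clarkson} give $\|M_+-M_-\|\approx0$. Weyl's inequality concludes.
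\end{proof}

The next lemma says that near-equality in~\eqref{eq:aud} forces each of the two marginals to consist of one atom and a diffuse part.

\begin{lemma}\label{lem:aud}
Fix $t\in(\frac12,1)$. Let $\rho$ be a state on $YZ$ with $\|\rho_Y\|\approx\|\rho_Z\|\approx t$ and $\|\rho\|\approx2t-1$. Let $\Pi_Y,\Pi_Z$ be rank-one projectors onto top eigenvectors of $\rho_Y,\rho_Z$. Then
\[
\tr\rho_Y\Pi_Y\approx t,\qquad\|(1-\Pi_Y)\rho_Y\|\approx0,\qquad\tr\rho\,\bigl[(1-\Pi_Y)\otimes(1-\Pi_Z)\bigr]\approx0,
\]
and the first two relations also hold for $Z$.
\end{lemma}

\begin{proof}
Let $f=(\rho_Y/\|\rho_Y\|)^{\alpha-1}$ and $g=(\rho_Z/\|\rho_Z\|)^{\alpha-1}$. These operators lie between $0$ and $1$ and have dual Schatten norm $1$. Moreover $\tr\rho_Yf=\|\rho_Y\|$ and $\tr\rho_Zg=\|\rho_Z\|$. H\"older's inequality gives $\tr\rho(f\otimes g)\le\|\rho\|$, so
\begin{equation}\label{eq:fg}
0\le\tr\rho\,\bigl[(1-f)\otimes(1-g)\bigr]\le1-\|\rho_Y\|-\|\rho_Z\|+\|\rho\|\approx0 .
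\end{equation}
If $f_1$ is the largest eigenvalue of $f$, the trace in \eqref{eq:fg} is at least $(1-f_1)(1-\|\rho_Z\|)$. Hence $f_1\approx1$, which means that the top eigenvalue of $\rho_Y$ is $\approx\|\rho_Y\|$. The first two relations follow, and $f-\Pi_Y$ has operator norm $\approx0$. The same holds for $Z$. Substituting in \eqref{eq:fg} gives the third relation.
\end{proof}

\begin{lemma}\label{lem:anchor}
Fix $m\in(0,\frac12]$. Let $\psi$ be a rank-one projector, and let $\sigma\ge0$ have trace at most $1$. If
\[
P(2m\psi+\sigma)-P(m\psi+\sigma)\approx(2m)^\alpha-m^\alpha,
\]
then $P(m\psi+\sigma)\approx m^\alpha+P(\sigma)$.
\end{lemma}

\begin{proof}
For $t\in[m,2m]$ put $M_t=t\psi+\sigma$, and let $\xi$ be distributed according to the spectral measure of $M_t$ in the state $\psi$. Since $M_t\ge t\psi$, we have $0<\xi\le2$ and $\E(1/\xi)\le1/t$. Also $\E\xi=t+\tr\psi\sigma$. The function
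\[
h(x)=x^{\alpha-1}+(\alpha-1)t^\alpha/x-\alpha t^{\alpha-1}
\]
vanishes at $t$, and $h'(x)=(\alpha-1)(x^\alpha-t^\alpha)/x^2$. As $|x^\alpha-t^\alpha|\ge m^{\alpha-1}|x-t|$, we get $h(x)\ge c_0(x-t)^2$ on $(0,2]$, with $c_0=(\alpha-1)m^{\alpha-1}/8$. Taking expectations,
\[
\frac{d}{dt}P(M_t)=\alpha\,\E\xi^{\alpha-1}\ge\alpha t^{\alpha-1}+\alpha c_0(\tr\psi\sigma)^2 .
\]
Integrating over $[m,2m]$ gives $\tr\psi\sigma\approx0$. By \eqref{eq:gentle}, $\sigma\approx(1-\psi)\sigma(1-\psi)$, whose support is orthogonal to $\psi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:real}(b)}\label{app:sound}

\begin{proof}
Choose a finite-dimensional state $\rho$, diagonal in the classical case, with $|P(\rho_S)-\Phi(y)_S|\le2\eps$ for all $S$. By part (c), $y$ is bounded. We recover from $\rho$ first the types and then the spectra. Operators on some of the parties are extended by the identity on the others.

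\paragraph*{Step 1: the types.}
For $a\ge1$, let $\Pi_a$ project onto a top eigenvector of $\rho_{Z_a}$, taken to be a basis vector in the classical case. Put $Q_a=1-\Pi_a$. By \eqref{eq:Phi}, $\|\rho_{Z_a}\|\approx1-m$ and $\|\rho_{Z_aZ_b}\|\approx1-2m$ for $a\ne b$. Lemma~\ref{lem:aud} gives
\begin{equation}\label{eq:flags}
\tr\rho Q_a\approx m,\qquad\|Q_a\rho_{Z_a}\|\approx0,\qquad\tr\rho Q_aQ_b\approx0\quad(a\ne b).
\end{equation}
Define mutually orthogonal projectors $E_0=\prod_b\Pi_b$ and $E_a=Q_a\prod_{b\ne a}\Pi_b$. By \eqref{eq:flags}, $\tr\rho(1-\sum_aE_a)\approx0$, and $\tr\rho(Q_a-E_a)\approx0$ for $a\ge1$. Hence $\tr\rho E_a\approx m$ for every type, including $0$.

Let $V=\{A,B,Z_1,\dots,Z_r\}$. We claim that
\begin{gather}
\rho_V\approx\sum_{a=0}^r(E_a\rho E_a)_V,\label{eq:block}\\
\|(E_a\rho E_a)_U\|\approx0\qquad\text{whenever }a\ge1\text{ and }Z_a\in U\subseteq V.\label{eq:kill}
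\end{gather}
In the classical case all operators commute, which gives \eqref{eq:block}. Splitting atoms decreases $P$, so $\|(E_a\rho)_U\|\le\|(E_a\rho)_{Z_a}\|\le\|Q_a\rho_{Z_a}\|\approx0$, which gives \eqref{eq:kill}.

\paragraph*{Step 2: the claim in the quantum case.}
Fix $a\ge1$ and choose another type $b\ge1$. Let $\Pi''$ and $\Pi^*$ project onto top eigenvectors of $\rho_{Z_a''}$ and $\rho_{Z_aZ_a''}$. By \eqref{eq:Phi}, Lemma~\ref{lem:aud} applies with $t=1-m$, $Z=Z_b$, and $Y$ any of $Z_a$, $Z_a''$ and $Z_aZ_a''$. So the operator $\tau=(Q_b\rho Q_b)_{Z_aZ_a''}$, whose trace is $\approx m$, satisfies
\[
\tr\tau(1-\Pi^*)\approx0,\qquad\tr\tau(1-\Pi_a\Pi'')\le\tr\tau(1-\Pi_a)+\tr\tau(1-\Pi'')\approx0 .
\]
Both $\Pi^*$ and $\Pi_a\Pi''$ have rank one on $Z_aZ_a''$. By \eqref{eq:gentle}, $m\Pi^*\approx\tau\approx m\Pi_a\Pi''$ on that space. Consequently $\tr\rho\Pi_a\Pi''\approx\tr\rho\Pi^*\approx1-m$, and
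\[
\tr\rho(\Pi_a-\Pi'')^2=\tr\rho\Pi_a+\tr\rho\Pi''-2\tr\rho\Pi_a\Pi''\approx0 .
\]
By \eqref{eq:cs}, $\Pi_a\rho Q_a\approx\Pi''\rho(1-\Pi'')$. The partial trace of the right side over $Z_a''$ vanishes, so
\begin{equation}\label{eq:decohere}
\Pi_a\rho_UQ_a\approx0\qquad\text{whenever }Z_a\in U\text{ and }Z_a''\notin U .
\end{equation}
For any type $a'\ne a$ we deduce $E_{a'}\rho_VE_a=E_{a'}\Pi_a\rho_VQ_aE_a\approx0$. Together with the adjoint relations and \eqref{eq:gentle}, this proves \eqref{eq:block}.

Next apply \eqref{eq:decohere} to $U=\{Z_a,Z_a'\}$. Up to $\approx$, the state $\rho_U$ is the sum of the two orthogonal blocks $\Pi_a\rho_U\Pi_a$ and $\chi=Q_a\rho_UQ_a$, whose traces are $\approx1-m$ and $\approx m$. By \eqref{eq:Phi}, $P(\rho_U)\approx(1-m)^\alpha+m^\alpha$. The norm of each block is at most its trace, so $\|\chi\|\approx\tr\chi$. Lemma~\ref{lem:near}(i) gives $\chi\approx m\Xi$ for a rank-one projector $\Xi$ on $Z_aZ_a'$. Two applications of \eqref{eq:gentle} then give
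\[
E_a\rho E_a\approx Q_a\rho Q_a\approx\Xi\otimes\zeta,
\]
where $\zeta\ge0$ acts on the other parties and has trace at most $1$. By \eqref{eq:flags}, $m\|\Xi_{Z_a}\|\approx\|Q_a\rho_{Z_a}\|\approx0$. If $Z_a\in U\subseteq V$, the marginal of $\Xi\otimes\zeta$ on $U$ is a tensor product with factor $\Xi_{Z_a}$, so its norm is at most $\|\Xi_{Z_a}\|$. This proves \eqref{eq:kill}.

\paragraph*{Step 3: sums of types.}
Put $\sigma_a=(E_a\rho E_a)_{AB}$ and $\sigma_F=\sum_{a\in F}\sigma_a$, and let $W$ be $A$, $B$ or $AB$. We show that
\begin{equation}\label{eq:sums}
P(\sigma_F^W)\approx\Lambda_W(F)
\end{equation}
whenever $0\in F$ or $F\subseteq\{2,\dots,r\}$.

Suppose $0\in F$, and take the marginal of \eqref{eq:block} on $U=W\cup\{Z_b:b\notin F\}$. The types outside $F$ contribute norm $\approx0$, by \eqref{eq:kill}. The types in $F$ contribute $\bigl(\bigotimes_{b\notin F}\Pi_b\bigr)\otimes\sigma_F^W$. Since $\Phi(y)_U=\Lambda_W(F)$, we obtain \eqref{eq:sums}.

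For $F=\{0,1\}$ this reads $\|\sigma_0^W+\sigma_1^W\|\approx2m$, which is also the trace up to $\approx$. By Lemma~\ref{lem:near}(i) and \eqref{eq:gentle}, $\sigma_0^W\approx\sigma_1^W\approx m\psi$ for a rank-one projector $\psi$. Now let $F\subseteq\{2,\dots,r\}$. Applying \eqref{eq:sums} to $F\cup\{0\}$ and $F\cup\{0,1\}$ gives
\[
P(m\psi+\sigma_F^W)\approx m^\alpha+\Lambda_W(F),\qquad P(2m\psi+\sigma_F^W)\approx(2m)^\alpha+\Lambda_W(F).
\]
Lemma~\ref{lem:anchor} yields \eqref{eq:sums} for $F$.

\paragraph*{Step 4: the unknowns.}
If two terms $a,b$ have the same unknown, then \eqref{eq:sums} on $B$, for the sets $\{a\}$, $\{b\}$ and $\{a,b\}$, and Lemma~\ref{lem:near}(iii) give $\|\sigma_a^B/c_a-\sigma_b^B/c_b\|\approx0$. For each $i$ choose a term $a$ with $i(a)=i$, and define
\[
u_i=(mc_a)^{-1}\spec\sigma_a^B .
\]
Then $|u_i|\le C$ and $P(u_i)\approx y_i$. Moreover $\spec\sigma_a^B\approx mc_au_{i(a)}$ for every term $a$.

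We also have $\spec\sigma_a^A\approx\spec\sigma_a^B$ for every term. In the classical case, $\Lambda_A(\{a\})=\Lambda_{AB}(\{a\})=\Lambda_B(\{a\})$, where for a head we use that $y$ is balanced; so Lemma~\ref{lem:near}(ii) applies to both marginals. In the quantum case $\|\sigma_a\|\approx m\approx\tr\sigma_a$. By Lemma~\ref{lem:near}(i), $\sigma_a$ is $\approx$ a multiple of a pure state, whose two marginals have the same spectrum. In both cases,
\begin{equation}\label{eq:Aside}
\spec\sigma_a^A\approx mc_au_{i(a)} .
\end{equation}

\paragraph*{Step 5: the equations.}
Fix an equation $e$. The function $\Lambda_A$ takes the same value on $\{\hd(e)\}$ and on $\bd(e)$, and $2^\alpha$ times this value on their union. By \eqref{eq:sums} and Lemma~\ref{lem:near}(iii), $\|\sigma_{\hd(e)}^A-\sigma_{\bd(e)}^A\|\approx0$. Furthermore, $\Lambda_A$ is additive on disjoint subsets of $\bd(e)$. Applying Lemma~\ref{lem:near}(iv) one term at a time, we get
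\[
\spec\sigma_{\hd(e)}^A\approx\bigoplus_{a\in\bd(e)}\spec\sigma_a^A .
\]
By \eqref{eq:Aside}, the spectra $u_i$ satisfy equation $e$ up to $\approx$.

Finally, let $a$ be the body of the equation $w_0=u_1$. Since $c_a=1$ and $y_1=1$, we have $\|\sigma_a^B\|\approx m\approx\tr\sigma_a^B$. Lemma~\ref{lem:near}(i) gives $u_1\approx\{1\}$, which is the normalization.
\end{proof}

\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

\begin{proof}
For a positive integer $k$ put $\wt k=k^{-2/\alpha}$, so that $\wt k\wt l=\wt{kl}$ and $\wt k^\alpha=k^{-2}$.

\paragraph*{The system.}
We start with the equations
\begin{equation}\label{eq:grid}
g_2=u_1\oplus\wt2g_2,\qquad g_3=u_1\oplus\wt3g_3,\qquad G=g_2\oplus\wt3G .
\end{equation}
They are solved by $g_2^*=\{\wt{2^j}\}_{j\ge0}$, $g_3^*=\{\wt{3^t}\}_{t\ge0}$ and $G^*=\{\wt{2^j3^t}\}_{j,t\ge0}$, whose power sums are $\frac43$, $\frac98$ and $\frac32$.

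Introduce unknowns $x_q$ for $q\in\cQ$ and $v_1,\dots,v_d$. Consider the conditions
\begin{gather}
\bigoplus_{q\in\cQ}x_q=G,\qquad g_3\le x_\#,\qquad\wt2g_2\le\bigoplus_{q\in D}x_q,\label{eq:init}\\
\wt{12}x_q\oplus\wt6x_{q'}\oplus\wt3x_{q''}\le(2*G)\oplus\wt2x_{f(q,q',q'')}\qquad(q,q',q''\in\cQ),\label{eq:rule}\\
v_i=\bigoplus_{q\in D}q_i*x_q\qquad(1\le i\le d).\label{eq:digits}
\end{gather}
The last term of \eqref{eq:rule} is omitted where $f$ is undefined. Turn each inclusion into an equation by adding a slack unknown on the left. We call the results the \emph{core equations}, and we call the $x_q$ and the slacks the \emph{working unknowns}.

The core equations are not imposed as they stand. Let $M_1$ be $125$ times the largest number of terms in a core equation, and let $M=26M_1$. For each core equation $L=R$ we impose instead, with four new unknowns,
\begin{equation}\label{eq:padded}
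L\oplus p=R\oplus p',\qquad p\oplus\bar p=M*\wt5G,\qquad p'\oplus\bar p'=M*\wt5G .
\end{equation}
For each working unknown $x$ and each $i$ we impose, with new barred unknowns,
\begin{equation}\label{eq:bounds}
x\oplus\bar x=M*(G\oplus\wt5G),\qquad v_i\oplus\bar v_i=3*g_2 .
\end{equation}
The system consists of \eqref{eq:grid}, \eqref{eq:padded} and \eqref{eq:bounds}. Its numbers of equations and terms do not depend on $\alpha$.

\paragraph*{The map $\phi$.}
For $s\in\R^d$ we define a balanced vector $y(s)$. Give $u_1,g_2,g_3,G$ the values $1,\frac43,\frac98,\frac32$. Give $v_i$ the value $s_i$, each working unknown the value $5$, and each $p$ the value $M_1$. Then \eqref{eq:grid} is balanced. Each other balance relation determines exactly one remaining value, first those of the $p'$ and then those of the barred unknowns. So $y(s)$ is a rational affine function of $s$.

Let $\Theta$ be an integer that bounds the mass of each side of each equation when all unknowns are included in $M*(G^*\oplus\wt5G^*)$. Put $\phi(s)=\Phi(y(s))$, with $\Phi$ from Proposition~\ref{prop:real}. By Remark~\ref{rem:pad}, the same $n$ can be used for both regions. Property (c), and with it injectivity, follows from Proposition~\ref{prop:real}(c).

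\paragraph*{Accepted inputs give points of the region.}
Let $\omega$ be accepted. Give $g_2,g_3,G$ their starred values, put
\[
x_q=\{\wt{2^j3^t}:q(j,t)=q\},
\]
and define $v_i$ by \eqref{eq:digits}. Letters of $D$ occur only at time $0$, so $v_i\le3*g_2^*$ and $P(v_i)=\val(\omega)_i$. Conditions \eqref{eq:init} hold.

For $j\ge1$ and $t\ge0$, the multiplicity of $\wt{2^{j+1}3^{t+1}}$ on the left of \eqref{eq:rule} is
\begin{equation}\label{eq:count}
\mathbf 1_{q(j-1,t)=q}+\mathbf 1_{q(j,t)=q'}+\mathbf 1_{q(j+1,t)=q''}.
\end{equation}
On the right it is $3$ if $q(j,t+1)=f(q,q',q'')$, and $2$ otherwise. Any other element of $G^*$ has multiplicity at most $2$ on the left. So \eqref{eq:rule} holds. The core equations are thus satisfied with every working unknown included in $3*G^*$, hence with power sum at most $\frac92$.

We now adjust the power sums. If $b\ge1$ is an integer and $0\le\tau\le b$, the base $4$ expansion of $25\tau$ provides a spectrum
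\begin{equation}\label{eq:filler}
J\le25b*\wt5g_2^*\qquad\text{with}\qquad P(J)=\tau .
\end{equation}
Using $b=5$, add such a spectrum to each working unknown so that its power sum becomes $5$. The two sides of a core equation then read $L_0\oplus J_L$ and $L_0\oplus J_R$, with $J_L,J_R\le M_1*\wt5G^*$. In particular $P(J_R)\le M_1$. Take $J$ from \eqref{eq:filler} with $b=M_1$ and $\tau=M_1-P(J_R)$, and put
\[
p=J_R\oplus J,\qquad p'=J_L\oplus J .
\]
Then $L\oplus p=R\oplus p'$, $P(p)=M_1$, and $p,p'\le M*\wt5G^*$. Define the barred unknowns as the required complements.

We obtain a solution. Its profile is balanced and has the values that determine $y(\val\omega)$, so it equals $y(\val\omega)$. By Proposition~\ref{prop:real}(a), $\phi(\val\omega)\in\cR_n$, with all coordinates at least $n^{-\alpha}$.

\paragraph*{Nearby points give surviving inputs.}
Suppose $\dist(\phi(s),\cR_n)\le\eps=4^{-\kappa T}$. Proposition~\ref{prop:real}(b) gives an $\eta$-solution of bounded mass with $|P(v_i)-s_i|\le\eta$, where $\eta=C\eps^c$. The constants below do not depend on $s$, $T$ or $\kappa$.

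By \eqref{eq:grid}, $\delta(g_2,g_2^*)\le\eta+\max(\eta,\wt2\,\delta(g_2,g_2^*))$. Since $\wt2<1$, this gives $\delta(g_2,g_2^*)\le C\eta$. The same argument applies to $g_3$ and then to $G$. By Lemma~\ref{lem:delta}(ii), the unknowns $x,v_i,p,p'$ are within $C\eta$ of spectra
\[
x^*\le M*(G^*\oplus\wt5G^*),\qquad v_i^*\le3*g_2^*,\qquad p^*,\,p'^{\,*}\le M*\wt5G^* .
\]
The starred spectra satisfy each equation $L\oplus p=R\oplus p'$ up to $C\eta$, and all elements on both sides have the form $\wt k$.

The distance from $\wt k$ to $0$ and to every other $\wt l$ is at least $\wt k-\wt{k+1}\ge\frac2\alpha(k+1)^{-3}$. Choose $\kappa$ so large that, for all $T\ge1$,
\[
C\eta<\tfrac2\alpha(3^{T+1}+1)^{-3}\qquad\text{and}\qquad|P(v_i^*)-s_i|\le4^{-T};
\]
the second requirement can be met by Lemma~\ref{lem:delta}(iii). The two sides then contain each $\wt k$ with $k\le3^{T+1}$ equally often. When $k=2^j3^t$, the spectra $p^*$ and $p'^{\,*}$ do not contain $\wt k$. So the starred spectra satisfy \eqref{eq:init}--\eqref{eq:digits} exactly, as far as the multiplicities of the $\wt{2^j3^t}$ with $j+t\le T+1$ are concerned.

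By \eqref{eq:init}, each cell with $j+t\le T$ has exactly one state $q(j,t)$ such that $\wt{2^j3^t}\in x^*_{q(j,t)}$. Moreover $q(0,t)=\#$, and $\omega_j:=q(j,0)\in D$ for $1\le j\le T$. Extend $\omega$ arbitrarily. For $j\ge1$ and $j+t+1\le T$, apply \eqref{eq:rule} to the states of the cells $(j-1,t)$, $(j,t)$ and $(j+1,t)$. The count \eqref{eq:count} equals $3$, so $f$ is defined on these states and takes the value $q(j,t+1)$. Hence $\omega$ survives to $T$.

By \eqref{eq:digits}, $v_i^*$ does not contain $\wt1$, and it contains $\wt{2^j}$ exactly $(\omega_j)_i$ times for $1\le j\le T$. As $v_i^*\le3*g_2^*$, it follows that $|P(v_i^*)-\val(\omega)_i|\le4^{-T}$. This proves (b).

\paragraph*{The section is $K_f$.}
We have seen that $\phi(K_f)\subseteq\cR_n$. If $\phi(s)\in\cR_n$, then (b) provides an input $\omega^T$ for every $T$. A subsequence converges digit by digit. Its limit survives to every $T$ and has value $s$, so $s\in K_f$. This proves (a).
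\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\begin{proof}
It suffices to approximate a vector $z$ that is attained in some finite dimensions.

\paragraph*{Classical case.}
Apply to each variable an independent, uniformly random map from its alphabet to $\{1,\dots,k\}$. No index of coincidence decreases. Two distinct values of $X_S$ are merged with probability at most $1/k$, so the expected total increase over all $S$ is at most $2^n/k$. Some choice of the maps does at least as well.

\paragraph*{Quantum case.}
We apply a random projection in the manner of~\cite{JL} to each party. Let $G_i$ be a matrix with $k$ rows acting on party $i$. All entries are independent centered complex Gaussians of variance $1/k$. Put $G=\bigotimes_iG_i$, $\tilde\rho=G\rho G^*$ and $\tilde z_S=\tr\tilde\rho_S^2$. In particular $\tilde z_\emptyset=(\tr\tilde\rho)^2$.

For a permutation $\gamma$ of $l\le4$ letters, let $U_\gamma$ permute $l$ tensor factors. Wick's formula gives
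\[
\E\bigl[(G_i^{\otimes l})^*U_\gamma G_i^{\otimes l}\bigr]=\sum_{\tau}k^{\mathrm{cyc}(\gamma\tau^{-1})-l}\,U_\tau,
\]
where $\tau$ runs over permutations and $\mathrm{cyc}$ counts cycles. The right side is within $24/k$ of $U_\gamma$ in operator norm.

Both $\tilde z_S$ and $\tilde z_S^2$ have the form $\tr[\tilde\rho^{\otimes l}\bigotimes_iU_{\gamma_i}]$, with $l=2$ and $l=4$ respectively. Their expectations are therefore within $\theta=(1+24/k)^n-1$ of $z_S$ and $z_S^2$. Hence $\E(\tilde z_S-z_S)^2\le3\theta$, and some outcome satisfies
\[
|\tilde z-z|\le\theta':=(3\cdot2^n\theta)^{1/2}.
\]
If $\theta'\le\frac12$, the state $\tilde\rho/\tr\tilde\rho$ has the vector $\tilde z/\tilde z_\emptyset$, which is within $2(1+2^{n/2})\theta'$ of $z$. If $\theta'>\frac12$, this bound exceeds the diameter of $[0,1]^{2^n}$ and holds trivially. The bound is computable and tends to $0$ as $k\to\infty$, so it can be rounded up to a rational $\eps_{n,k}$ with the same properties.
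\end{proof}

\end{document}
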